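\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\ig}{\mathrm{IG}}
\newcommand{\cs}{\mathrm{CS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp limits for model free variable importance\\ with independent or weakly dependent features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-free variable importance method sees $n$ observations on $d$ features and never calls the prediction function. Two examples are cohort Shapley (CS) and its integrated gradient version (IGCS), due to Hama, Mase and Owen. We ask how well any such method can estimate the population Shapley values of a bounded function at one target point. For independent binary features that match the target with a common probability $q$, and $n\le q^{-\gamma d}$ with $\gamma<1$, we find the worst case risks of IGCS, of CS and of the best possible method, up to lower order terms, in every $\ell_r$ norm. For uniform bits, halving the trivial $\ell_\infty$ risk takes about $1.5^d$, $1.414^d$ and $1.140^d$ observations, respectively. IGCS attains the lower bound once a single number is changed, namely the weight of the target point. We then allow an unknown distribution that satisfies a Dobrushin condition, with $n\to\infty$ and $\log n=o(\sqrt d)$. Cohorts run out of data after $O(\log n)$ features, but average incremental values can be estimated at cost $O(nd)$ up to a sharp threshold of order $\sqrt{d\log n}$ features. Some restriction on the dependence is necessary for this gain.
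\end{abstract}

\section{Introduction}

The conditional Shapley value of a feature is an average of incremental values. Each one is the change in the expected response when we learn that this feature matches a target point, given that some other features already do. The cohort Shapley (CS) method of \cite{mase} replaces those expectations by averages over the matching observations, so it needs no access to the model. \cite{hama} made a version of it practical for large $d$. Their method, IGCS, gradually downweights the observations that fail to match and integrates the gradient of the weighted mean. They argue that IGCS should be close to CS when $d\gg\log n$.

In that comparison CS is the standard, and the best that a fast method can do is to reproduce it. Here we compare both methods to the Shapley values of the population from which the data were drawn, and we ask how much room there is for improvement. There is a great deal of room beyond CS, and soft similarity, which was introduced to save computation, is what exploits it.

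Our results are stated in terms of a \emph{horizon}. Shapley value is an integral over $\rho\in[0,1]$ of the average incremental value for coalitions of about $\rho d$ features. Suppose that the features are independent, that each matches the target with probability $q$, and that $n\le q^{-\gamma d}$ for some $\gamma<1$. We show that CS and IGCS each recover this integral up to some value of $\rho$, their horizon, and lose the rest. A third, larger, horizon limits every model-free method. Table~\ref{tab} lists the three. They determine the worst case risks over bounded functions, including the leading constants. IGCS has the shortest horizon because the target's own response takes over the weighted mean too early. Giving the target a smaller weight makes IGCS asymptotically minimax, at the same cost per gradient.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Method & Equation for the horizon $\rho$ & $\rho d$ when $\log n\ll d$ & $n^{1/d}$ for risk $1/2$\\
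\midrule
IGCS & $\log(p/q)=(\log n)/d$ & $\log n$ & $1.500$\\
CS & $\rho\log(1/q)=(\log n)/d$ & $\log_2 n$ & $1.414$\\
Best possible & $D(p\,\|\,q)=(\log n)/d$ & $\sqrt{2d\log n}$ & $1.140$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Horizons for independent features. Here $p=q+(1-q)\rho$ and $D$ is the binary Kullback--Leibler divergence. The last two columns are asymptotic values for $q=1/2$. The risk is the worst case expected $\ell_\infty$ error over $|f|\le1$, which equals $1$ for a method that always reports zeros.}
\end{table}

Conditional Shapley values are of most interest for dependent features, so we also study distributions that satisfy a Dobrushin condition. For those we prove that soft similarity reproduces, in total variation, the effect of exact matching on a random set of $o(d^{3/4})$ features. The exponent $3/4$ cannot be raised. When $n\to\infty$ and $\log n=o(\sqrt d)$, this leads to an all-or-nothing result for $\rho\le1/2$. Below a threshold of order $\sqrt{d\log n}$ features, an $O(nd)$ method estimates average incremental values consistently without knowing the distribution. Above it, no method does asymptotically better in the worst case than reporting zero.

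Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:not} gives notation, defines the weighted form of IGCS and proves two lemmas. Section~\ref{sec:ind} treats independent features. It ends with a majority vote for which weighted IGCS needs only polynomially many observations, while CS gives half of the credit to irrelevant features whenever $\log n=o(\sqrt d)$. Section~\ref{sec:dep} treats dependent features and Section~\ref{sec:con} has conclusions.

\section{Related Works}\label{sec:rel}

It is well known that empirical conditional expectations degenerate on sparse data. \cite{sundnajmi} point this out for Shapley values, \cite{aas} smooth the conditioning with a kernel, and \cite{zhao} divide the error of an explanation into an observation bias and a structural bias. \cite{ghal} read kernel weights as self-normalized importance sampling, in order to define a more local reference distribution. We read soft similarity in the same way, but we keep the usual Shapley value as the estimand. \cite{vdb} show that Shapley values for an empirical distribution are \#P-hard to compute. Our lower bounds are statistical and allow unlimited computation.

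There is a growing literature on Shapley values as population parameters. \cite{will} give inference for global importance. \cite{mift} obtain nonparametric rates for local Shapley values of smooth functions in a fixed dimension, and \cite{white} give an orthogonal loss for learning them. The closest minimax results that we know of are those of \cite{kara}. They find the risk up to constant factors for global importance, in the worst case over input distributions and over finite or VC classes of rules. They also use a two-point argument like Lemma~\ref{lem:hide} and a Cauchy--Schwarz bound like~\eqref{eq:bessel}. \cite{bhat} give lower bounds for the different task of auditing a local explanation. We have not seen the risk of CS or IGCS, the exact local minimax risk, or the $\sqrt{d\log n}$ threshold in earlier work.

The principle that importance sampling needs about $\exp(\kl)$ samples is due to \cite{chat}, and Lemma~\ref{lem:is} adapts their truncation argument. For dependent features we use Dobrushin's comparison theorem \citep{geor} and the concentration that it implies \citep{kuls}. Random conditioning and external fields are also linked in the field dynamics of \cite{cfyz}. There the conditioned set is drawn from a sample of the distribution itself. Shapley value draws it independently of the distribution, and Theorem~\ref{thm:soft} measures the resulting discrepancy.

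\section{Notation, Background and the Method}\label{sec:not}

There is a fixed target $x_t$ with $d\ge2$ binary features and there are $n\ge2$ other observations $x_i$. We recode them as similarity vectors $S_i\in\{0,1\}^d$, with $S_{ij}=1$ if $x_{ij}=x_{tj}$. The target becomes $\one=(1,\dots,1)$. The vectors $S_1,\dots,S_n$ are independent draws from a strictly positive distribution $P$. The responses are $y_i=f(S_i)$ and $y_t=f(\one)$ for an unknown $f:\{0,1\}^d\to[-1,1]$, and $\sup_f$ always ranges over these functions. A \emph{model-free estimator} is any function, possibly randomized, of $y_t$ and the pairs $(S_i,y_i)$. In our lower bounds it may also depend on $P$.

We write $[d]=\{1,\dots,d\}$, $-u=[d]\setminus u$ and $-j=[d]\setminus\{j\}$. A generic random vector $S$ has components $S_j$ and subvectors $S_u$, and $|s|$ is the number of ones in $s$. The mean of $g$ under a distribution $Q$ is $Q(g)$. For a random variable $X$ we put $\|X\|_{L^2}=(\e X^2)^{1/2}$. Total variation distance is $\tv$, Kullback--Leibler divergence is $\kl$, and logarithms are natural. Positive constants $c$ and $C$ may change from line to line.

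\subsection{Shapley Value and CS}

The population value of $u\subseteq[d]$ is $v(u)=P(f\mid S_u=\one)$. Our estimand is its vector $\phi^*$ of Shapley values,
\begin{equation}\label{eq:shap}
\phi^*_j=\frac1d\sum_{k=0}^{d-1}\bar\beta_{kj},\qquad
\bar\beta_{kj}=\binom{d-1}{k}^{-1}\sum_{u\subseteq-j,\,|u|=k}\bigl(v(u\cup\{j\})-v(u)\bigr).
\end{equation}
Call $u\subseteq-j$ a $\rho$-random set if it contains each index independently with probability $\rho$. The average incremental value at level $\rho$ is
$$\beta_j(\rho)=\e\bigl(v(u\cup\{j\})-v(u)\bigr)$$
for such a set. It is also known as a weighted Banzhaf value. We write
$$\phi^{[a,b]}=\int_a^b\beta(\rho)\rd\rho\in\mathbb R^d .$$
Then $\phi^*=\phi^{[0,1]}$ \citep{gowen}.

The CS vector $\phi$ comes from replacing $v(u)$ in~\eqref{eq:shap} by the cohort mean
$$\nu(u)=\frac{y_t+\sum_{i=1}^n y_i1\{S_{iu}=\one\}}{1+\sum_{i=1}^n1\{S_{iu}=\one\}}.$$

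\subsection{IGCS with a Weighted Target}

For $z\in[0,1]^d$, the soft similarity of \cite{hama} is $s_z(S)=\prod_{j:S_j=0}(1-z_j)$. For $w>0$ define
\begin{equation}\label{eq:w}
\nu_w(z)=\frac{wy_t+\sum_{i=1}^ny_is_z(S_i)}{w+\sum_{i=1}^ns_z(S_i)}
\quad\text{and}\quad
\psi^w=\int_0^1\nabla\nu_w(\alpha\one)\rd\alpha .
\end{equation}
IGCS is $\psi=\psi^1$. For any $w$ a gradient costs $O(nd)$ and the attributions sum to $\nu_w(\one)-\nu_w(\boldsymbol0)$. We study the exact integral and do not consider quadrature error.

\subsection{Two Lemmas}

The first lemma underlies our upper bounds and the second underlies our lower bounds.

\begin{lemma}\label{lem:is}
Let $Q$ have density $L$ with respect to $P$. Let $\lambda\ge0$, with $\lambda>0$ unless $L>0$ everywhere. Let $\hat Q$ be the distribution with masses proportional to $L(S_i)/n$ at each $S_i$ and to $\lambda$ at $\one$. Then for $|g|\le1$ and $K>0$,
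\begin{equation}\label{eq:is}
\|\hat Q(g)-Q(g)\|_{L^2}\le2\lambda+2\sqrt{K/n}+3\sqrt{Q(L>K)},
\end{equation}
and $\|\cov_{\hat Q}(f,S_j)-\cov_Q(f,S_j)\|_{L^2}$ is at most three times this bound. If $\lambda>0$ and $\one\notin A$, then $\e\,\hat Q(A)\le Q(A)/\lambda$.
\end{lemma}

\begin{proof}
Put $T(g)=n^{-1}\sum_iL(S_i)g(S_i)$, which has mean $Q(g)$. From $\hat Q(g)(T(1)+\lambda)=T(g)+\lambda g(\one)$ we get the last claim, and also
$$|\hat Q(g)-Q(g)|\le2\lambda+|T(g)-Q(g)|+|T(1)-1|.$$
Split each of the last two terms according to whether $L\le K$. The two centered parts with $L\le K$ each have variance at most $K/n$. The absolute values of the other two parts have a sum $X$ with $\e X\le4Q(L>K)$. The left side never exceeds $2$, so we may replace $X$ by $\min(2,X)$, whose mean square is at most $8Q(L>K)$. This proves~\eqref{eq:is}. For the covariance, apply it to $fS_j$, $f$ and $S_j$.
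\end{proof}

\begin{lemma}\label{lem:hide}
Let $\theta(f)$ be linear in $f$, with values in a normed space. Let $|g|\le1$ vanish outside a set $A$ with $\one\notin A$. Then every model-free estimator $\hat\theta$ has
$$\sup_f\e\|\hat\theta-\theta(f)\|\ge(1-nP(A))\,\|\theta(g)\|.$$
\end{lemma}

\begin{proof}
With probability at least $1-nP(A)$ no $S_i$ is in $A$. Then $f=g$ and $f=-g$ produce the same data, and $\|\hat\theta-\theta(g)\|+\|\hat\theta+\theta(g)\|\ge2\|\theta(g)\|$.
\end{proof}

\section{Independent Features}\label{sec:ind}

Let $P_p$ be the distribution of $d$ independent Bernoulli($p$) variables. Throughout this section
\begin{equation}\label{eq:ass}
P=P_q\quad\text{and}\quad 2\le n\le q^{-\gamma d}
\end{equation}
for fixed $q,\gamma\in(0,1)$, and constants depend only on $q$ and $\gamma$. Uniform bits give $q=1/2$ at every target.

Setting a $\rho$-random set of features to one makes them independent with mean $p=p(\rho)=q+(1-q)\rho$. Therefore
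\begin{equation}\label{eq:cov}
\beta_j(\rho)=(1-q)\bigl(P_p(f\mid S_j=1)-P_p(f\mid S_j=0)\bigr),
\qquad
\phi_j^{[a,b]}=\int_{p(a)}^{p(b)}\frac{\cov_{P_p}(f,S_j)}{p(1-p)}\rd p .
\end{equation}
The variables $(S_j-p)/\sqrt{p(1-p)}$ are orthonormal under $P_p$, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\phi^{[a,b]}\|_2\le\int_{p(a)}^{p(b)}\sqrt{\frac{P_p(f^2)}{p(1-p)}}\rd p .
\end{equation}

\subsection{Three Horizons}

Let $D(p\,\|\,q)=p\log(p/q)+(1-p)\log((1-p)/(1-q))$. Define $\rho_\ig$, $\rho_\cs$ and $\rho_*$ by
$$\log\frac{p(\rho_\ig)}q\;=\;\rho_\cs\log\frac1q\;=\;D(p(\rho_*)\,\|\,q)\;=\;\frac{\log n}d .$$
All three functions of $\rho$ increase from $0$ to $\log(1/q)$ on $[0,1]$. The first is strictly concave, the second is linear and the third is strictly convex. With~\eqref{eq:ass} it follows that
$$0<\rho_\ig<\rho_\cs<\rho_*\le1-c .$$
Write $p_*=p(\rho_*)$ and $\delta=\sqrt{(\log d)/d}$. The target weight that we propose is
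\begin{equation}\label{eq:wstar}
w_*=n(q/\bar p)^d\le1,\quad\text{where}\quad \bar p=p(\bar\rho)=\max\bigl(p(\rho_\ig),\,p_*-\delta\bigr).
\end{equation}
It depends only on $n$, $d$ and $q$. Our first theorem says what each method estimates.

\begin{theorem}\label{thm:what}
Under~\eqref{eq:ass}, for every $f$, each of
$$\e\|\psi-\phi^{[0,\rho_\ig]}\|_2,\qquad \e\|\phi-\phi^{[0,\rho_\cs]}\|_2\qquad\text{and}\qquad\e\|\psi^{w_*}-\phi^{[0,\bar\rho]}\|_2$$
is at most $C/\sqrt d$.
\end{theorem}

\begin{proof}
\emph{The two gradient methods.} Write $w=n(q/p_w)^d$. Then $p_w=p(\rho_\ig)$ for $w=1$ and $p_w=\bar p$ for $w=w_*$. In~\eqref{eq:w} substitute $1-\alpha=q(1-p)/(p(1-q))$ for $q\le p<1$. This gives $\mathrm d\alpha/(1-\alpha)=\mathrm dp/(p(1-p))$, and the density of $P_p$ with respect to $P_q$ is
$$L_p(S)=(p/q)^d\,s_{\alpha\one}(S).$$
So the normalized weights in~\eqref{eq:w} are those of Lemma~\ref{lem:is} with $Q=P_p$ and $\lambda=\lambda(p)=(p/p_w)^d$. Call that distribution $\hat Q_p$. Since $\partial\log s_z(S)/\partial z_j=(S_j-1)/(1-z_j)$,
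\begin{equation}\label{eq:psi}
\psi_j^w=\int_q^1\frac{\cov_{\hat Q_p}(f,S_j)}{p(1-p)}\rd p .
\end{equation}
We compare this to~\eqref{eq:cov}, using Minkowski's inequality in $L^2$.

First let $p\le p_w$, where $1/(p(1-p))\le C$ and $\lambda\le1$. If $w=1$, take $K=(p/q)^d=n\lambda$, which is the maximum of $L_p$. The covariance error is then at most $12\sqrt\lambda$, and its integral is at most $C/d$. If $w=w_*<1$, then $p\le p_*-\delta$. Now $\log L_p(s)$ is a nondecreasing affine function of $|s|$. Let $\log K$ be its value at $p_*d$. The inequalities of Pinsker and Hoeffding give
\begin{equation}\label{eq:K}
K=e^{dD(p_*\|q)-dD(p_*\|p)}\le\frac n{d^2},\qquad P_p(L_p>K)\le P_p(|S|>p_*d)\le\frac1{d^2}.
\end{equation}
The covariance error is at most $6\lambda+15/d$, and again its integral is at most $C/d$.

Next let $p>p_w$. We have $|\cov_{\hat Q_p}(f,S_j)|\le2\hat Q_p(S_j=0)$, and by Lemma~\ref{lem:is} this probability has mean square at most $(1-p)/\lambda$. So this range contributes at most
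$$\int_{p_w}^1\frac{2(p_w/p)^{d/2}}{p\sqrt{1-p}}\rd p\le\frac Cd .$$
To see the last step, split the integral at $(1+p_w)/2$. Below that point $1-p\ge c$, and above it the numerator is exponentially small in $d$. Every coordinate thus has $L^2$ error at most $C/d$, which proves the first and third claims.

\emph{Cohort Shapley.} Let $k_0=\rho_\cs d$, so that $n=q^{-k_0}$, and let $m=\lceil k_0\rceil$. Put $\tilde v(u)=v(u)$ for $|u|\le m$ and $\tilde v(u)=y_t$ otherwise. We claim that for $|u|=k$,
$$\|\nu(u)-\tilde v(u)\|_{L^2}\le Cq^{|k-m|/2}.$$
For $k\le m$ this is Lemma~\ref{lem:is} with $L=q^{-k}1\{S_u=\one\}$, $K=q^{-k}$ and $\lambda=q^{-k}/n$. For $k>m$ we have $\nu(u)=y_t$ except with probability at most $nq^k\le q^{k-m}$. Summing over $k$ in~\eqref{eq:shap}, each $\phi_j$ is within $C/d$ in $L^2$ of the Shapley value of $\tilde v$. Let $\Phi_l=d^{-1}\sum_{k<l}\bar\beta_k\in\mathbb R^d$. The Shapley value of $\tilde v$ differs from $\Phi_m$ only through the term $k=m$, by at most $2/d$ per coordinate. Hence $\e\|\phi-\Phi_m\|_2\le C/\sqrt d$.

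It remains to compare $\Phi_m$ to $\phi^{[0,\rho_\cs]}$. The incomplete beta integral gives $\phi^{[0,\rho_\cs]}=\e\,\Phi_N$ for $N\sim\mathrm{Bin}(d,\rho_\cs)$. The sum of the coordinates of $\Phi_l-\Phi_m$ telescopes to a difference of two averages of $v$, so the projection of this vector on $\one$ has length at most $2/\sqrt d$. Now let $a$ be a unit vector orthogonal to $\one$, and let $\bar a(u)$ be its average over $u$. For uniformly random subsets $u$ and $u'$ of $[d]$ with sizes $k$ and $k+1$,
$$a\cdot\bar\beta_k/d=\e\bigl(v(u')\bar a(u')\bigr)-\e\bigl(v(u)\bar a(-u)\bigr).$$
An average of $i$ entries of $a$ drawn without replacement has mean square at most $1/(di)$. Therefore $|a\cdot\bar\beta_k|/d\le d^{-1/2}((k+1)^{-1/2}+(d-k)^{-1/2})$, and summing over $k$ gives
$$\|\Phi_l-\Phi_m\|_2\le\frac2{\sqrt d}\Bigl(1+|\sqrt l-\sqrt m|+|\sqrt{d-l}-\sqrt{d-m}|\Bigr).$$
Finally, $\e|\sqrt N-\sqrt m|\le1+\e|N-k_0|/\sqrt{k_0}\le2$, and the same argument applies to $d-N$. So $\|\e\,\Phi_N-\Phi_m\|_2\le10/\sqrt d$.
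\end{proof}

\begin{remark}
If $d\gg\log n$, then $\rho_\ig$ and $\rho_\cs$ are small. Theorem~\ref{thm:what} and~\eqref{eq:bessel} confirm that CS and IGCS are then close in Euclidean norm, and show that both are close to zero. For instance, $f(s)=2s_1-1$ has $\phi_1^*=2(1-q)$, and the two methods report only the fractions $\rho_\cs$ and $\rho_\ig$ of that, up to $O(d^{-1/2})$.
\end{remark}

\subsection{The Minimax Risk}

For $1\le r\le\infty$ define
$$R_r(\hat\phi)=\sup_f\e\|\hat\phi-\phi^*\|_r\quad\text{and}\quad B_r(\rho)=\sup_f\|\phi^{[\rho,1]}\|_r .$$
Thus $B_r(\rho)$ is the most importance that can lie beyond level $\rho$, and $B_r(0)$ is the risk of reporting zeros. Let $\sigma_r=\max(1,d^{1/r-1/2})$, so that $\|\cdot\|_r\le\sigma_r\|\cdot\|_2$.

\begin{theorem}\label{thm:minimax}
Under~\eqref{eq:ass}, for all $1\le r\le\infty$,
\begin{align}
R_r(\psi)&=B_r(\rho_\ig)+O(\sigma_r/\sqrt d),\notag\\
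R_r(\phi)&=B_r(\rho_\cs)+O(\sigma_r/\sqrt d),\notag\\
\inf_{\hat\phi}R_r(\hat\phi)&=B_r(\rho_*)+O\bigl(\sigma_r\sqrt{(\log d)/d}\,\bigr),\label{eq:minimax}
\end{align}
where the infimum is over all model-free estimators. The right side of~\eqref{eq:minimax} is also the risk of $\psi^{w_*}$. Moreover, for $0\le\rho\le1$,
\begin{equation}\label{eq:B}
B_\infty(\rho)=2(1-q)(1-\rho)\quad\text{and}\quad B_1(\rho)=\sqrt{8d/\pi}\,\arccos\sqrt{p(\rho)}+O(\log d).
\end{equation}
\end{theorem}

\begin{proof}
\emph{The three methods.} Their risks follow from Theorem~\ref{thm:what} and the triangle inequality. For $\psi^{w_*}$ we also use $|B_r(\bar\rho)-B_r(\rho_*)|\le C\sigma_r\delta$, which follows from~\eqref{eq:bessel}.

\emph{The lower bound.} By~\eqref{eq:bessel}, $B_r\le\pi\sigma_r$. We may therefore assume that $d$ is large enough to make $p_*+2\delta\le1-c$. Let $f$ attain $B_r(\rho_*)$ and put $g=f1_A$, where
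$$A=\{s: |s|\ge(p_*+\delta)d,\ s\ne\one\}.$$
The function $D(\cdot\,\|\,q)$ is increasing at $p_*$ and its second derivative is at least $4$. Chernoff's bound then gives $P_q(A)\le\exp(-dD(p_*\|q)-2d\delta^2)=1/(nd^2)$. By Lemma~\ref{lem:hide}, every estimator has risk at least $(1-d^{-2})\|\phi^*(g)\|_r$, where we now show the function as an argument.

Hoeffding's inequality gives $P_p(g^2)\le d^{-2}$ for $p\le p_*$ and $P_p((f-g)^2)\le d^{-2}+p^d$ for $p\ge p_*+2\delta$. In between we use $|f-g|\le1$. Since $\phi^*(g)-\phi^{[\rho_*,1]}(f)=\phi^{[0,\rho_*]}(g)-\phi^{[\rho_*,1]}(f-g)$, inequality~\eqref{eq:bessel} yields
$$\|\phi^*(g)-\phi^{[\rho_*,1]}(f)\|_2\le\frac\pi d+C\delta+\int_0^1\frac{p^{d/2}}{\sqrt{p(1-p)}}\rd p\le C\delta,$$
because the beta integral is $O(d^{-1/2})$. So $\|\phi^*(g)\|_r\ge B_r(\rho_*)-C\sigma_r\delta$, which proves~\eqref{eq:minimax}.

\emph{The values of $B_r$.} By~\eqref{eq:cov}, $|\beta_j|\le2(1-q)$, with equality for $f(s)=2s_j-1$. That gives $B_\infty$.

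For $B_1$ we maximize $a\cdot\phi^{[\rho,1]}$ over $f$ and $a\in\{-1,1\}^d$. Let $a'$ be $a$ with its mean subtracted from each entry. The coordinates of $\phi^{[\rho,1]}$ sum to $f(\one)-P_{p(\rho)}(f)$, so replacing $a$ by $a'$ changes the objective by at most $2$. Now $a'\cdot S$ has mean zero under every $P_p$. By~\eqref{eq:cov}, the single function $f(s)=\mathrm{sign}(a'\cdot s)$ is therefore optimal for all $p$ at once, and
$$\sup_f a'\cdot\phi^{[\rho,1]}=\int_{p(\rho)}^1\frac{P_p(|a'\cdot S|)}{p(1-p)}\rd p .$$
For independent centered $X_j$ with total variance $\sigma^2>0$, the mean central limit theorem \citep{gold} implies
$\bigl|\,\e|\sum_jX_j|-\sigma\sqrt{2/\pi}\,\bigr|\le\sigma^{-2}\sum_j\e|X_j|^3$.
Our summands $a'_j(S_j-p)$ are bounded by $2$, so
$$P_p(|a'\cdot S|)=\|a'\|_2\sqrt{2p(1-p)/\pi}+O(1).$$
The error contributes $O(\log d)$ to the integral over $p\le1-1/d$. For larger $p$ both the expectation and its approximation are at most $\sqrt{dp(1-p)}$, and they contribute $O(1)$. The integral is thus $\sqrt{8/\pi}\,\|a'\|_2\arccos\sqrt{p(\rho)}+O(\log d)$. Finally, $d-1/d\le\max_a\|a'\|_2^2\le d$.
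\end{proof}

\begin{remark}
By~\eqref{eq:B} and comparison of norms, $B_r(\rho_*)\ge c\sigma_r$ for large $d$, so the error terms are of lower order. For uniform bits, $B_\infty(\rho)=1-\rho$ and $B_1(\rho)\sim\sqrt{2d/\pi}\arccos\rho$. With $n=2^{d/2}$ the $\ell_\infty$ risks of IGCS, CS and $\psi^{w_*}$ tend to $0.586$, $0.500$ and $0.220$, to three places.
\end{remark}

\begin{remark}
If $\log n=o(d)$, then $\rho_*\to0$ and the minimax risk is $(1-o(1))B_r(0)$. In that regime no model-free method recovers the whole Shapley vector for all bounded $f$. Methods still differ greatly in which part of it they recover, as we show next.
\end{remark}

\subsection{An Example with Polynomial Sample Size}

Let $q=1/2$, let $d/2$ be odd, and let $f(s)=\mathrm{sign}\sum_{j\le d/2}(2s_j-1)$. This is a majority vote among half of the features, and it is unanimous at the target. The true values are $\phi^*_j=2/d$ for $j\le d/2$ and $\phi_j^*=0$ otherwise.

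\begin{theorem}\label{thm:maj}
For this $f$, let $n\to\infty$ with $\log n=o(\sqrt d)$. Then CS has $\e\sum_{j>d/2}\phi_j\to1/2$. If also $n\ge d^9$, then $\e\|\psi^{w_*}-\phi^*\|_1\to0$.
\end{theorem}

\begin{proof}
For $|u|=k$ we have $\e\,\nu(u)=\zeta_k+(1-\zeta_k)v(u)$, where $\zeta_k=\e\bigl(1/(1+\mathrm{Bin}(n,2^{-k}))\bigr)$ increases with $k$. For $j>d/2$ the expected incremental value is therefore $(\zeta_{k+1}-\zeta_k)(1-v(u))$. Fixing $k$ votes changes the outcome only when the margin is at most $2k$, so $0\le v(u)\le\min(1,Ck/\sqrt d)$. Also $\zeta_0=1/(n+1)$, while $\zeta_k\ge1-1/n$ for $k\ge2\log_2n$. Hence $\e\,\phi_j=(1-o(1))/d$, which is the first claim.

For the second, let $p_0=1/2+\delta$. We have $p_*-1/2\sim\sqrt{(\log n)/(2d)}$ and $p(\rho_\ig)-1/2=o(d^{-1/2})$. So for large $d$, $\bar p=p_*-\delta\ge p_0+\delta/10$, and $\bar p\to1/2$. Hoeffding's inequality gives $P_p(f=-1)\le1/d$ for $p\ge p_0$. Because $f$ is monotone, the part of $\phi^*$ from $p\ge p_0$ has $\ell_1$ norm $1-P_{p_0}(f)\le2/d$.

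On $[1/2,p_0]$ the covariance error in~\eqref{eq:psi} is at most $6\lambda+15/d$, as before. Its total contribution over all $j$ is $O(\lambda(p_0)+\delta)$, and $\lambda(p_0)\le e^{-d\delta/10}\to0$. For $p\ge p_0$ we use
$$|\cov_{\hat Q_p}(f,S_j)|\le2\min\bigl(\hat Q_p(f=-1),\,\hat Q_p(S_j=0)\bigr).$$
Removing the target can only increase $\hat Q_p(f=-1)$. On $[p_0,\bar p]$, Lemma~\ref{lem:is} with $\lambda=0$ and~\eqref{eq:K} therefore give $\e\,\hat Q_p(f=-1)\le6/d$, for a total of $O(\bar p-p_0)$. On $[\bar p,1]$ the expected minimum is at most $\min(1/d,1-p)/\lambda$. Splitting at $p=3/4$ gives a total of $O(1/d+1/\lambda(3/4))$. All of these terms tend to zero.
\end{proof}

\section{Dependent Features}\label{sec:dep}

We now allow dependence and unequal matching probabilities $q_k=P(S_k=1)$. Let $\Delta_k(g)$ be the largest change in $g$ from flipping coordinate $k$, and let $\Delta(g)$ be the vector of these numbers. Put $\pi_j(s)=P(S_j=1\mid S_{-j}=s_{-j})$. The Dobrushin matrix of $P$ is $\Lambda_{jk}=\Delta_k(\pi_j)$. For $0<\eta\le1/2$ we assume that
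\begin{equation}\label{eq:dob}
\eta\le\pi_j\le1-\eta\ \text{ for all $j$, and all row and column sums of $\Lambda$ are at most $1-\eta$.}
\end{equation}
This holds, for example, for Ising models with bounded fields at high enough temperature, on any graph. Let $\Gamma=\sum_{m\ge0}\Lambda^m$. Its row sums and column sums, and hence its spectral norm, are at most $1/\eta$. The next lemma collects standard facts.

\begin{lemma}\label{lem:dob}
Let $\mu$ be a positive distribution whose Dobrushin matrix has row and column sums at most $1-\eta$, and define $\Gamma$ from that matrix. For any $u$, $s_u$ and $k\notin u$,
\begin{equation}\label{eq:comp}
|\mu(g\mid S_u=s_u,S_k=1)-\mu(g\mid S_u=s_u,S_k=0)|\le\sum_j\Delta_j(g)\Gamma_{jk}.
\end{equation}
The following also hold, for $\mu$ and for its conditional distributions given any $S_u=s_u$:
\begin{align}
\mu(g-\mu(g)\ge x)&\le\exp\bigl(-2\eta^2x^2/\|\Delta(g)\|_2^2\bigr)&&\text{for }x>0,\label{eq:tail}\\
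|\mu'(g)-\mu(g)|&\le\|\Delta(g)\|_2\sqrt{\kl(\mu'\,\|\,\mu)}/\eta&&\text{for any }\mu',\label{eq:trans}\\
\tv(\mu',\mu)&\le\|\Delta(h)\|_2/\eta&&\text{for }\mu'\propto e^h\mu.\label{eq:tv}
\end{align}
\end{lemma}

\begin{proof}
Dobrushin's comparison theorem \citep[Theorem 8.20]{geor} says the following. If the single-site conditional probabilities of another distribution differ from those of $\mu$ by at most $b_l$ at each site $l$, then the two means of $g$ differ by at most $\sum_{j,l}\Delta_j(g)\Gamma_{jl}b_l$. Conditioning does not increase the entries of $\Lambda$. So we may apply the theorem on the sites outside $u\cup\{k\}$, with $b_l=\Lambda_{lk}$. Adding $\Delta_k(g)$ and using $\Gamma=\mathrm{Id}+\Gamma\Lambda$ gives~\eqref{eq:comp}.

Now reveal the coordinates one at a time. By~\eqref{eq:comp} and Hoeffding's lemma,
$$\log\mu(e^{g-\mu(g)})\le\|\Gamma^{\mathsf T}\Delta(g)\|_2^2/8\le\|\Delta(g)\|_2^2/(8\eta^2).$$
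Applied to multiples of $g$, this gives~\eqref{eq:tail} by Markov's inequality and~\eqref{eq:trans} by the variational formula for $\kl$. For $g=h$ the left side is $\kl(\mu\,\|\,\mu')$, and Pinsker's inequality gives~\eqref{eq:tv}.
\end{proof}

\subsection{Soft Versus Exact Similarity}

Fix $j$ and let $u\subseteq-j$ be $\rho$-random. Put $u_0=u$ and $u_1=u\cup\{j\}$, and define the mixtures
$$M_b=\e\,P(\cdot\mid S_{u_b}=\one),\qquad b=0,1 .$$
Then $\beta_j(\rho)=M_1(f)-M_0(f)$. These mixtures involve exponentially many conditional distributions, most of which may have no data. We compare them to one softly weighted distribution. With $\tau=\rho/(1-\rho)$, let
$$Q_\rho(s)\propto P(s)\prod_{k=1}^d(1+\tau/q_k)^{s_k}.$$
Equivalently, $Q_\rho\propto s_zP$ with $z_k=\tau/(\tau+q_k)$. When the $q_k$ differ, this path is not the diagonal used by IGCS. The weights depend on $P$ only through its one dimensional margins.

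\begin{theorem}\label{thm:soft}
Under~\eqref{eq:dob} there is a constant $C$ depending only on $\eta$ such that for $0\le\rho<1$,
$$\tv(M_0,Q_\rho)+\tv\bigl(M_1,Q_\rho(\cdot\mid S_j=1)\bigr)\le C(\rho+\rho^2\sqrt d).$$
This tends to zero when $\rho d=o(d^{3/4})$. Conversely, for even $d$ there is a $P$ satisfying~\eqref{eq:dob} with $\eta=0.4$ such that $\tv(M_0,Q)\ge1-\exp(-c\rho^4(d-2))$ for every $\rho\le1/2$ and every distribution $Q\propto s_zP$ with $z\in[0,1]^d$.
\end{theorem}

\begin{proof}
For the upper bound we may assume that $\rho\le\eta^2/4$. The single-site conditional probabilities of $Q_\rho$ are
\begin{equation}\label{eq:tilt}
\frac{(1+\tau/q_k)\pi_k}{1+\tau\pi_k/q_k}.
\end{equation}
This expression has derivative at most $1+\tau/\eta$ in $\pi_k$. So Lemma~\ref{lem:dob} applies to $Q_\rho$ with $\eta/2$ in place of $\eta$. Below, $\Gamma$ is the matrix belonging to $P$.

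Fix $b$. On its support, $M_b(s)\propto P(s)Z(s)$, where
$$Z(s)=\sum_{u\subseteq\{l\ne j\,:\,s_l=1\}}\frac{\tau^{|u|}}{P(S_{u_b}=\one)} .$$
Thus $M_0\propto e^hQ_\rho$ and $M_1\propto e^hQ_\rho(\cdot\mid S_j=1)$ for the corresponding functions $h(s)=\log Z(s)-\sum_ks_k\log(1+\tau/q_k)$. We show that the terms of first order in $\tau$ nearly cancel in $\Delta(h)$.

Take $k\ne j$ and $s$ with $s_k=0$. Let $\omega$ be the distribution on sets $u$ that is proportional to the terms of $Z(s)$. Changing $s_k$ to $1$ multiplies $Z(s)$ by
$$1+\tau\,\e_\omega\bigl(1/P(S_k=1\mid S_{u_b}=\one)\bigr).$$
Adding an index $l$ to $u$ multiplies its term by at most $\tau/\eta$, so $\omega(l\in u)\le\tau/\eta$. Using~\eqref{eq:comp} for one conditioning variable at a time gives
\begin{equation}\label{eq:marg}
|P(S_k=1\mid S_{u_b}=\one)-q_k|\le\sum_{l\in u_b}\Gamma_{kl}.
\end{equation}
The right side has mean at most $\tau/\eta^2+\Gamma_{kj}$ under $\omega$. Both probabilities on the left are at least $\eta$, and $\log(1+x)$ is $1$-Lipschitz for $x\ge0$. Therefore
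$$\Delta_k(h)\le\frac\tau{\eta^2}\Bigl(\frac\tau{\eta^2}+\Gamma_{kj}\Bigr)\quad\text{for }k\ne j,\qquad\text{and}\qquad\Delta_j(h)\le\frac\tau\eta .$$
So $\|\Delta(h)\|_2\le C(\rho+\rho^2\sqrt d)$, and~\eqref{eq:tv} proves the upper bound.

For the converse, let $P$ consist of $d/2$ independent pairs. Each pair takes the values $00$ and $11$ with probability $0.3$ each, and $01$ and $10$ with probability $0.2$ each. Under any $Q\propto s_zP$ the pairs are independent, and the distribution $m$ of each satisfies $9m_{01}m_{10}-4m_{00}m_{11}=0$. Under $M_0$ the pairs are also independent, and the $d/2-1$ pairs not containing $j$ have
$$m_{00}=0.3(1-\rho)^2,\qquad m_{01}=m_{10}=0.2(1-\rho^2),\qquad m_{11}=0.3+0.6\rho+0.1\rho^2 .$$
Here $9m_{01}m_{10}-4m_{00}m_{11}=0.24\rho^2(1-\rho)^2$. That polynomial is Lipschitz in $m$, so on each such pair the two distributions differ by at least $c\rho^2$ in total variation. Their Hellinger affinity is then at most $\exp(-c\rho^4)$. Affinities multiply over independent pairs, and total variation is at least one minus the affinity.
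\end{proof}

\subsection{The Threshold}

Theorem~\ref{thm:soft} suggests an estimator that needs no knowledge of $P$ or $\eta$. With $m=\lfloor n/2\rfloor$, let $\hat q_k=(1+\sum_{i\le m}S_{ik})/(1+m)$ and $z_k=\tau/(\tau+\hat q_k)$. Let $\hat Q$ put mass proportional to $s_z(S_i)$ on each observation $i>m$, and no mass on the target. Our estimate is
$$\hat\beta_j(\rho)=\cov_{\hat Q}(f,S_j)/\hat q_j .$$
It is a rescaled gradient of the soft cohort mean with $w=0$. All $d$ components together cost $O(nd)$. The threshold is described by
$$I(\rho)=\kl(Q_\rho\,\|\,P).$$
For $P=P_q$ we have $Q_\rho=P_{p(\rho)}$, and the solution of $I(\rho)=\log n$ is $\rho_*$.

\begin{theorem}\label{thm:dep}
Assume~\eqref{eq:dob}, and let $0<\epsilon<1$ and $0<\rho\le1/2$. There are constants depending only on $\eta$ and $\epsilon$ such that $c\rho^2d\le I(\rho)\le C\rho^2d$ and, with $\xi=n^{-c}+(\log n)/\sqrt d$, the following hold for every $j$.
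\begin{enumerate}
\item[(a)] If $I(\rho)\le(1-\epsilon)\log n$, then $\sup_f\e|\hat\beta_j(\rho)-\beta_j(\rho)|\le C\xi$.
\item[(b)] If $I(\rho)\ge(1+\epsilon)\log n$, then every model-free estimator $\tilde\beta$, even one that knows $P$, has
$$\sup_f\e|\tilde\beta-\beta_j(\rho)|\ \ge\ \sup_f|\beta_j(\rho)|-C\xi\ \ge\ 2\eta-C\xi .$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L$ be the density of $Q_\rho$ with respect to $P$, and let $G(s)=\sum_k(s_k-\pi_k(s))$. Then $\Delta_k(\log L)\le2\rho/\eta$, $\Delta_k(G)\le2$ and $P(G)=0$.

\emph{The size of $I$.} Since $P(\log L)\le0$, inequality~\eqref{eq:trans} gives $I\le Q_\rho(\log L)-P(\log L)\le C\rho\sqrt{dI}$. The probability~\eqref{eq:tilt} exceeds $\pi_k$ by at least $c\rho$, so $c\rho d\le Q_\rho(G)\le C\sqrt{dI}$, again by~\eqref{eq:trans}. Together these show that $c\rho^2d\le I\le C\rho^2d$.

\emph{Preliminaries.} We have $\e(\hat q_k-q_k)^2\le C/n$. Also $1/\hat q_k\le m+1$, and $\hat q_k\ge\eta/2$ except with probability $e^{-m\eta^2/2}$. Hence
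\begin{equation}\label{eq:qhat}
\e(1/\hat q_k-1/q_k)^2\le C/n .
\end{equation}
In particular $\e|\hat\beta_j|\le C$. So in both parts we may assume that $(\log n)/\sqrt d$ is smaller than any given constant, since otherwise a large $C$ makes the claims trivial. Suppose now that
\begin{equation}\label{eq:small}
\rho^2d\le C_1\log n
\end{equation}
for a constant $C_1$. Then we may take $\rho\le\eta^2/4$, so Lemma~\ref{lem:dob} applies to $Q_\rho$. The bound in Theorem~\ref{thm:soft} is at most $C\xi$, and~\eqref{eq:tail} gives
\begin{equation}\label{eq:logL}
Q_\rho\bigl(|\log L-I|\ge(\epsilon/2)\log n\bigr)\le2n^{-c}.
\end{equation}

\emph{Part (a).} The hypothesis implies~\eqref{eq:small}. Condition on the first $m$ observations. Let $Q'$ be defined like $Q_\rho$ with $\hat q_k$ in place of $q_k$, and let $L'$ be its density. Then $Q'\propto e^hQ_\rho$ with $\Delta_k(h)\le\tau|1/\hat q_k-1/q_k|$. By~\eqref{eq:tv} and~\eqref{eq:qhat}, $V=\tv(Q',Q_\rho)$ has $\e V^2\le C(\log n)/n$. With $K=2n^{1-\epsilon/2}$,
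$$Q'(L'>K)\le Q'(L>K/2)+Q'(L'>2L)\le(2n^{-c}+V)+2V .$$
Apply Lemma~\ref{lem:is} to $Q'$ and the other $n-m$ observations, with $\lambda=0$. Changing $Q'$ to $Q_\rho$ moves the covariance by at most $6V$. So, after decreasing $c$,
$$\e|\cov_{\hat Q}(f,S_j)-\cov_{Q_\rho}(f,S_j)|\le Cn^{-c}.$$
By~\eqref{eq:qhat}, $\hat\beta_j$ is then within $Cn^{-c}$ in mean of
$$\frac{\cov_{Q_\rho}(f,S_j)}{q_j}=\bigl(Q_\rho(f\mid S_j=1)-Q_\rho(f)\bigr)\,\frac{Q_\rho(S_j=1)}{q_j}.$$
By Theorem~\ref{thm:soft} the first factor is $\beta_j(\rho)+O(\xi)$. The argument for~\eqref{eq:marg} gives $|M_0(S_j=1)-q_j|\le\rho/\eta$, so the second factor is $1+O(\xi)$.

\emph{Part (b).} We first find a set $A$ for which $nP(A)$, $M_0(A^c)$ and $M_1(A^c)$ are all at most $C\xi$.

If~\eqref{eq:small} holds, take $A=\{L>n^{1+\epsilon/2}\}$. Markov's inequality gives $nP(A)\le n^{-\epsilon/2}$. The other two bounds follow from~\eqref{eq:logL}, Theorem~\ref{thm:soft} and $Q_\rho(S_j=1)\ge\eta$.

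If~\eqref{eq:small} fails, take $A=\{G>\eta\rho d/4\}$. By~\eqref{eq:tail}, $P(A)\le\exp(-c\rho^2d)$. Given $S_{u_b}=\one$, the terms of $G$ with $k\notin u_b$ have mean zero and the others are at least $\eta$. So $G$ has conditional mean at least $\eta|u|$. For $d\ge4$, Hoeffding's inequality gives $|u|\ge\rho d/2$ except with probability $\exp(-\rho^2d/8)$. Applying~\eqref{eq:tail} conditionally, we get $M_b(A^c)\le2\exp(-c\rho^2d)$. These constants $c$ depend only on $\eta$, and we choose $C_1$ so that $\exp(-c\rho^2d)\le n^{-2}$.

In either case we may remove $\one$ from $A$, because
$$M_b(\one)\le\e(1-\eta)^{d-1-|u|}\le(1-\eta/2)^{d-1}\le C\xi .$$
For any $f$, replacing $f$ by $f1_A$ now changes $\beta_j=M_1(f)-M_0(f)$ by at most $C\xi$. Lemma~\ref{lem:hide} gives the first inequality in (b). The function $2s_j-1$ has $\beta_j\ge2\eta$, which gives the second.
\end{proof}

The threshold is at $\rho d\asymp\sqrt{d\log n}$. By contrast, the cohort of a $\rho$-random set contains an observation other than the target with probability at most
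\begin{equation}\label{eq:empty}
n\,\e P(S_u=\one)\le n(1-\eta\rho)^{d-1}.
\end{equation}
So the incremental values used by CS are zero with high probability once $\rho d\ge C\log n$. Our last result shows that going further requires an assumption like~\eqref{eq:dob}.

\begin{theorem}\label{thm:nec}
Let $P$ satisfy~\eqref{eq:dob}, fix $j$, and let $\rho(d-1)\ge(3/\eta)\log n$. There is a distribution $P'$ with $\tv(P,P')\le n^{-2}$ under which every model-free estimator has
$$\sup_f\e|\tilde\beta-\beta_j(\rho)|\ge\tfrac12(1-1/n)^2 .$$
\end{theorem}

\begin{proof}
Let $s^\circ$ differ from $\one$ only in coordinate $j$. Let $P'=(1-n^{-2})P+n^{-2}U$, where $U$ is uniform on $\{\one,s^\circ\}$, and let $g$ be the indicator of $s^\circ$. For $u\subseteq-j$, the values of $g$ under $P'$ satisfy $v(u\cup\{j\})=0$ and
$$v(u)\ge\frac{n^{-2}/2}{n^{-2}+P(S_u=\one)}\ge\frac{1-n^2P(S_u=\one)}2 .$$
By~\eqref{eq:empty}, $P(s^\circ)\le\e P(S_u=\one)\le n^{-3}$. Hence $|\beta_j(\rho)|\ge(1-1/n)/2$ and $nP'(s^\circ)\le1/n$. Now apply Lemma~\ref{lem:hide}.
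\end{proof}

\section{Conclusion}\label{sec:con}

For independent features with a common matching probability, and sample sizes satisfying~\eqref{eq:ass}, we have determined how far IGCS can be improved as an estimator of population Shapley values. Reproducing CS exactly would only move its horizon from $\rho_\ig$ to $\rho_\cs$. Downweighting the target moves it essentially to $\rho_*$, and no model-free method has asymptotically smaller worst case risk. Under a Dobrushin condition with $\log n=o(\sqrt d)$, soft similarity again reaches the information limit, which is of order $\sqrt{d\log n}$ features instead of $\log n$.

These results have some limits. The lower bounds are for the worst bounded function at a given target, and smoother functions or typical targets may be easier. For dependent features we found the threshold for average incremental values, not the exact risk for the whole Shapley vector. Finally, by Theorem~\ref{thm:nec}, the gain over CS rests on an assumption about the features that the sample cannot confirm. A user who will not make such an assumption cannot, in the worst case, condition on more than $O(\log n)$ features by any method.

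\end{document}
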